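# Balanced Games, Fingers, and the Hardness of a Knot Game at Bounded Width

Claude

*Autonomous unpublished manuscript*

## 1 A Narrow Position

Here is a small position of *To Knot or Not to Knot*. Draw the three-strand braid

$$\sigma_2^{?}\sigma_2\cdot\sigma_1^{-2}\cdot\sigma_2^{?}\sigma_2^{?}\cdot\sigma_1^{2}\cdot\sigma_2^{?}\sigma_2^{-1}\cdot\sigma_1^{2}$$

from bottom to top. Join strands 1 and 2 at the bottom, join strands 2 and 3 at the top, and connect the two remaining ends. The four crossings marked "?" are *unresolved*. King Lear and Ursula take turns replacing a "?" by $+1$ or $-1$. Ursula wins if the result is the unknot, and Lear wins otherwise.

Suppose Lear starts. Ursula can pair the first unresolved crossing with the fourth and the second with the third, and always answer with the opposite sign. The braid collapses to $\sigma_1^2$, and she wins.

She has no other way to win. If the signs are $s_1,\dots,s_4$, the Casson invariant of the knot is $\pm\frac12(s_1+2s_2+2s_3+s_4)$, and after any other answer Lear can keep this away from zero. (We do this calculation in general later.) So Lear can make Ursula carry a bit of his choosing from one end of the diagram to the other, although the diagram is only four strands wide. We will build a lower bound out of this trick.

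A knot diagram with some unresolved crossings is called a *pseudodiagram*, after Hanaki, and it is a *shadow* if no crossing is resolved. The game was introduced by Henrich, MacNaughton, Narayan, Pechenik, Silversmith and Townsend.

In his thesis, Johnson determined the winner on every connected sum of rational shadows. One of his tools is the *phony Reidemeister II move*, which erases two unresolved crossings bounding a bigon. If such moves reduce a shadow to a plain circle, then Ursula wins it moving second. He also showed that each position $T$ is described, as far as connected sums are concerned, by its parity and two values $u^-(T)\le u^+(T)$ from a set of eight. When $T$ has an even number of unresolved crossings, Ursula wins moving second exactly when $u^-(T)=0$.

The thesis leaves open the problem of *strongly* solving these shadows, that is, of finding the winner in all the positions that can arise from them. There is some reason for optimism. There are finitely many values, and the diagrams are narrow, so one might hope to sweep across a position while remembering very little.

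**Definition 1.1.** A pseudodiagram has *width at most $w$* if it is drawn as a pile of horizontal layers, each containing one crossing, cup or cap, with at most $w$ strands passing between consecutive layers.

Sums of rational pseudodiagrams can be drawn with width 4. The underlying graph of a diagram of width $w$ has cutwidth, and hence treewidth, at most $w$. We will show that narrowness and phony moves, even together, do not lead to an efficient strong solution unless P = PSPACE.

**Theorem 1.2.** *It is PSPACE-complete to decide whether Ursula, moving second, wins on a knot pseudodiagram $T$ of width at most 18 with an even number of unresolved crossings. The problem remains PSPACE-hard when $T$ also has both of the following properties.*

*(a) The shadow underlying $T$ reduces to a plain circle by phony Reidemeister II moves.*

*(b) After four resolved crossings are switched, ordinary Reidemeister II moves on resolved crossings turn $T$ into a connected sum of two rational pseudodiagrams.*

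We know of no published complexity lower bound for this game, even without a bound on the width. Several other problems about unknotting are NP-hard on general diagrams, by work of de Mesmay, Rieck, Sedgwick and Tancer, and of Koenig and Tsvietkova. Bounding the treewidth usually helps. It makes the Jones and HOMFLY-PT polynomials computable in polynomial time (Makowsky and Mariño; Burton), and unknots of treewidth two can be recognized in linear time (Bodlaender, Burton, Fomin and Grigoriev).

The closest results in logic are Schaefer's, on formula games in which the players choose the order of the variables, and Atserias and Oliva's, on quantified formulas of bounded width. Neither applies directly, since the first has no bound on the width and the second has a prescribed order of play.

Some of our ingredients are borrowed. Commutators that collapse when any one entry is removed are the standard source of Brunnian behavior, as in the work of Ohyama, Stanford and Habiro. Using two stacks as a tape is an old device from automata theory.

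Section 2 finds a hard formula game in which Ursula can do little more than echo Lear. Section 3 draws this game on eighteen strands, Section 4 identifies the knots that result, and Section 5 assembles the proof.

### 1.1 Some standard facts

The first two facts can be found in Lickorish's book, and the third in Magnus, Karrass and Solitar's.

**Fact 1.3.** *The Casson invariant $c_2$, the coefficient of $z^2$ in the Conway polynomial, vanishes on the unknot. If $K_+$ and $K_-$ differ at one crossing and $L_0$ is the oriented smoothing there, then $c_2(K_+)-c_2(K_-)=\operatorname{lk}(L_0)$.*

In the crossing $\sigma_i$, we take the strand moving from left to right to be in front.

**Fact 1.4** (Wirtinger). *Label the strands between the layers of a knot diagram by elements of a group. Suppose that, going up, $\sigma_i$ changes the labels $(g,h)$ to $(ghg^{-1},g)$, that $\sigma_i^{-1}$ does the reverse, that the two labels at each cup or cap are inverse to each other, and that no other label changes. If the knot is the unknot, then the labels generate a cyclic group.*

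These rules define an action of the braid group, so a trivial braid returns all labels to their original values.

Let $F$ be the free group on $p$ and $q$. Write $[g,h]=ghg^{-1}h^{-1}$, $F_1=F$ and $F_{d+1}=[F,F_d]$.

**Fact 1.5.** *The subgroups $F_d$ have trivial intersection, the quotients $F_d/F_{d+1}$ are torsion-free, and $[p,[p,q]]\notin F_4$. Commuting elements of $F$ are powers of a common element. Finally (Magnus), if two elements of $F$ have the same normal closure, then each is conjugate to the other or to its inverse.*

The *depth* of $g\ne1$ is the largest $d$ with $g\in F_d$. Nonzero powers of $g$ have the same depth as $g$. So *nontrivial elements of different depths never commute*.

## 2 Balanced Games

**Definition 2.1.** A *balanced game* consists of a set of Boolean variables, partitioned into *blocks* of even size, and a formula $\Phi$ in conjunctive normal form. In each round, Lear gives a value to any unset variable. Ursula must then give the opposite value to an unset variable of her choice in the same block. At the end, Lear wins if $\Phi$ is true, and Ursula wins otherwise.

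Every play ends in a *balanced* assignment, one in which exactly half the variables of each block are 1.

### 2.1 Keeping the quantifiers in order

In a block of size two, Ursula has no say. In a block of size four she has just enough. Call an assignment to a block $B=\{s,s',t,t'\}$ *proper* if $s'=1-s$ and $t'=1-t$, and set

$$\ell(B)=s,\qquad r(B)=s\oplus t,$$

where $\oplus$ is addition modulo 2. We think of $\ell(B)$ as Lear's bit and $r(B)$ as Ursula's.

**Lemma 2.2.** *Let $B$ be an untouched block of size four.*

*(a) By playing two rounds in $B$, Lear can make it proper, with either value of $\ell(B)$ that he wants.*

*(b) Ursula can answer Lear's first move in $B$ so that exactly one proper assignment extends the two values now set. She can arrange either value of $r(B)$ in that assignment.*

*Proof.* For (a), Lear sets $s$ to the desired value. If Ursula does not answer at $s'$, he sets $s'=1-s$ himself. Either way $s'=1-s$ at the end, and balance gives $t'=1-t$.

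For (b), Lear's move lies in one of the halves $\{s,s'\}$ and $\{t,t'\}$, and Ursula answers in the other. A value in each half determines a unique proper assignment. Her two possible answers give opposite values to the variables of her half, and hence opposite values of $r(B)$. ∎

So Lear cannot learn $r(B)$ without committing himself to $\ell(B)$. We can use this to stop him from playing the blocks in whatever order he likes. Call a formula *positive* if it contains no negations.

**Theorem 2.3.** *It is PSPACE-hard to decide who wins a balanced game, even if the formula is positive and every block has size two or four.*

*Proof.* We reduce from the truth of a formula $\exists y_1\forall z_1\cdots\exists y_k\forall z_k\,\psi$, which is PSPACE-complete by Stockmeyer and Meyer. Take blocks $Y_1,Z_1,\dots,Y_k,Z_k$ of size four, and consider three conditions:

1. All these blocks are proper.
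2. For every $j$, we have $\ell(Z_j)=r(Y_1)\oplus\cdots\oplus r(Y_j)$.
3. The formula $\psi$ holds when $y_j=\ell(Y_j)$ and $z_j=r(Z_j)$.

A circuit of polynomial size checks these conditions. Introducing an auxiliary variable for each gate gives a formula $\Phi$, with at most three literals per clause, that can be satisfied by a choice of the auxiliary variables exactly when conditions 1–3 hold. Put each auxiliary variable in a block of size two with a new partner.

Suppose the quantified formula is true. Lear plays out $Y_1,Z_1,Y_2,Z_2,\dots$ in order, using Lemma 2.2(a). He chooses $\ell(Y_j)$ by a winning strategy for the existential player, and $\ell(Z_j)$ by condition 2. Then he sets the auxiliary variables and wins.

Suppose it is false. Then there are functions $f_j$ such that $z_j=f_j(y_1,\dots,y_j)$ always makes $\psi$ false. Ursula answers the opening of each four-block as in Lemma 2.2(b). She may assume that all these blocks end up proper, since otherwise she wins. So both bits of a block are fixed as soon as she has answered in it. She chooses her bits as follows.

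- If Lear opens $Z_j$ after all of $Y_1,\dots,Y_j$, she takes $r(Z_j)=f_j(\ell(Y_1),\dots,\ell(Y_j))$.
- If Lear opens $Y_i$, and for some already opened $Z_j$ it is the last of $Y_1,\dots,Y_j$ to be opened, she chooses $r(Y_i)$ to violate condition 2 for one such $j$.
- Otherwise she chooses arbitrarily.

If some $Z_j$ is opened before one of $Y_1,\dots,Y_j$, then condition 2 fails. If this never happens, then condition 3 fails. Either way Ursula wins.

It remains to remove the negations. In a balanced block $\{v,v_1\}$, the literal $\neg v$ is equivalent to $v_1$. In a balanced block $\{v,v_1,v_2,v_3\}$, it is equivalent to

$$(v_1\vee v_2)\wedge(v_1\vee v_3)\wedge(v_2\vee v_3).$$

Substituting and distributing turns each clause into at most 27 positive clauses. ∎

### 2.2 Two stacks

We next arrange the variables along a line so that very few clauses are in progress at any point.

**Definition 2.4.** A balanced game with variables $x_1,\dots,x_n$ is *stacked* if the following hold.

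1. Its clauses are positive and nonempty.
2. Its blocks are divided between two *stacks*, numbered 0 and 1, and blocks on the same stack do not interleave. That is, for distinct blocks $B,B'$ on one stack, there are no $i<j<k<l$ with $x_i,x_k\in B$ and $x_j,x_l\in B'$.
3. Each variable lies in the span of at most two clauses. The *span* of a clause is the interval from its first variable to its last.
4. It comes with a balanced assignment $e=(e_1,\dots,e_n)$ that makes the formula false.

**Theorem 2.5.** *It is PSPACE-hard to decide who wins a stacked game.*

*Proof.* Start with a game from Theorem 2.3. List its variables block by block as $c_{1,0},\dots,c_{N,0}$, and let its clauses be $D_1,\dots,D_m$. For $1\le i\le N$ and $1\le j\le m$, add a block $\{o_{i,j},c_{i,j}\}$, and say that it has *level* $j$. The original blocks have level 0. Replace the formula by the conjunction of the *short* clauses

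$$c_{i,j-1}\vee o_{i,j}$$

and the *long* clauses

$$\bigvee_{i\,:\,c_{i,0}\in D_j}c_{i,j}\qquad(1\le j\le m).$$

In a balanced assignment, the short clauses say that $c_{i,j}\le c_{i,j-1}$. So the new formula implies the old one. If Ursula wins the old game, she therefore wins the new one by the same strategy, her answers in the new blocks being forced. If Lear wins the old game, he plays it out first and then sets every $c_{i,j}$ equal to $c_{i,0}$.

Now list the variables in *sweeps* $0,1,\dots,m$. Sweep $j$ lists $c_{i,j},o_{i,j+1}$ for each $i$ in turn, with $i$ increasing if $j$ is even and decreasing if $j$ is odd. (The last sweep has no $o$'s.) Put the blocks of level $j$ on stack $j\bmod 2$.

The blocks of level 0 follow one another within sweep 0. For $j\ge1$, the blocks of level $j$ are nested and lie within sweeps $j-1$ and $j$. Different levels on one stack therefore occupy different sweeps, and condition 2 holds.

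Each short clause consists of two neighboring variables, and the short clauses are disjoint. The long clauses lie in different sweeps. This gives condition 3.

For condition 4, take any balanced assignment with $c_{1,0}=o_{1,1}=0$. ∎

## 3 Fingers and Lassos

### 3.1 Definitions

We start with the following unknot, which we call the *frame*.

```
 ┌───────────────────────────────────┐
 │   ┌───┐   ┌───┐   ┌───┐   ┌───┐   │
 1   2   3   4   5   6   7   8   9   10
 │   │   │   │   │   │   │   │   │   │
 └───┘   └───┘   └───┘   └───┘   └───┘
```

Strands 1–6 will be braided, and will carry all the unresolved crossings. Strands 7–10 are the *rails*.

**Definition 3.1.** A *finger* is a long zigzag in a rail:

```
   │
   │   ┌───┐     the finger ends
   │   │   │
   l   m   r
   │   │   │
   └───┘   │     the finger starts
           │
```

The pair of strands $(l,m)$ is its *root*, and the pair $(m,r)$ is its *tip*. A rail carries at most one finger at any height.

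**Definition 3.2.** Let $X$ be a pair of adjacent strands, and let $Y$ be one strand or a pair of adjacent strands, disjoint from $X$. A *lasso thrown by $X$ around $Y$* is the following pure braid. First $X$ slides sideways, in front of everything in its way, until it is next to $Y$. Then the two bundles make one full twist, as two single strands do under $\sigma^2$, with the strands in each bundle staying parallel. Finally $X$ slides home, again in front. We also count the inverse of this braid as a lasso.

Our diagrams consist of the frame with fingers, braid letters on strands 1–6, and lassos, the last two inserted at different heights. All crossings in a lasso are resolved. Each lasso is of one of three kinds:

- thrown by the tip of a finger around strand 3 or strand 4;
- thrown by the tip of a finger around the root of another finger;
- thrown by strands 3 and 4 around the root of a finger.

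We say that a finger throws a lasso when its tip does. A finger can be removed from either end.

**Lemma 3.3.** *Let $G$ be a finger in such a diagram.*

*(a) If no lasso goes around the root of $G$, we may delete $G$ and all the lassos it throws.*

*(b) If $G$ throws no lassos, we may delete $G$ and all the lassos around its root.*

*In both cases the deletion is accomplished by Reidemeister II moves on resolved crossings.*

*Proof.* In case (a), the two strands of the tip run side by side for the whole height of the finger. Any strand that meets them passes in front of both or behind both. So we can slide the cap down along them until it reaches the cup, and then straighten the zigzag. This erases the tip, and with it the lassos thrown by $G$.

In case (b), the same is true of the root, and we slide the cup up to the cap. A lasso around the root now only slides out and back in front of other strands, so it cancels.

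In either case, a lasso that merely passed in front of the three strands of $G$ now passes in front of the rail. ∎

### 3.2 The position

Fix a stacked game. Number its clauses $C_1,\dots,C_M$ so that their last variables come in weakly increasing order. Number its blocks $1,2,3,\dots$, and let $w_i$ be the number of the block containing $x_i$. To each variable $x_i$ attach two braids and a strand:

| Stack of $x_i$ | $a_i$ | $\tau_i$ | Probe strand |
|---|---|---|---|
| 0 | $\sigma_1^2$ | $\sigma_2$ | 3 |
| 1 | $\sigma_5^2$ | $\sigma_4$ | 4 |

Each clause $C_j$ gets two fingers. The finger $G_j$ will record whether $C_j$ is true, and $H_j$ will record whether all of $C_1,\dots,C_j$ are true.

No point lies in three spans, so we can assign the $G_j$ to rails 7 and 8 in such a way that clauses with overlapping spans use different rails. (Go through the spans in order of their left ends, always taking a free rail.) The $H_j$ use rails 9 and 10 alternately.

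We build a pseudodiagram $T$ from the bottom up. For $i=1,\dots,n$, do the following.

**Step 1.** Start the finger $G_j$ for each clause $C_j$ whose first variable is $x_i$.

**Step 2.** For each clause $C_j$ containing $x_i$, take a lasso thrown by $G_j$ around the probe strand. Let $U_i$ be the product of these lassos, of which there are at most two. Insert the *site*

$$a_i^{-w_i}\;U_i\;\tau_i^{?}\,\tau_i\;U_i^{-1}\;\tau_i^{-2e_i}\;a_i^{w_i}.$$

**Step 3.** For each clause $C_j$ whose last variable is $x_i$, in increasing order of $j$, insert a *gate* as follows. Start $H_j$. Let $\mu$ be a lasso thrown by $H_j$ around the root of $G_j$, and for $j>1$ let $\lambda$ be one thrown by $H_j$ around the root of $H_{j-1}$. Insert $\mu$ if $j=1$, and $\lambda\mu\lambda^{-1}\mu^{-1}$ if $j>1$. Then end $G_j$, and end $H_{j-1}$ if $j>1$.

After the last gate, let strands 3 and 4 throw one *closing lasso* around the root of $H_M$, and then end $H_M$.

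There is one unresolved crossing for each variable. Given an assignment $x$, let $K(x)$ be the knot obtained by resolving the $i$th crossing as $\tau_i^{2x_i-1}$, so that $\tau_i^{?}\tau_i$ becomes $\tau_i^{2x_i}$. If we ignore fingers and lassos, what remains inside the frame is the *core braid*

$$\beta(x)=\prod_{i=1}^n a_i^{-w_i}\,\tau_i^{2(x_i-e_i)}\,a_i^{w_i}.$$

**Lemma 3.4.** *$T$ is a knot pseudodiagram of width at most 18, and can be constructed in polynomial time. It has properties (a) and (b) of Theorem 1.2.*

*Proof.* We have inserted only pure braids and zigzags into the frame, so $T$ has one component. There are ten strands in the frame and at most four fingers at any height, each adding two strands. Each site has $O(n)$ crossings and each gate has $O(1)$.

For (a), note that the shadow of a lasso is a sequence of crossings followed by the same sequence in reverse. It cancels from the middle by phony Reidemeister II moves. The remaining crossings come in adjacent pairs, which cancel too.

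For (b), switch the four crossings at which strands 3 and 4 pass behind the root of $H_M$. The closing lasso now cancels. By Lemma 3.3(a) we can delete $H_M,H_{M-1},\dots,H_1$ in that order, and then all the $G_j$. What remains is a word in $\sigma_1,\sigma_2$ beside a word in $\sigma_4,\sigma_5$. The frame closes each word into a rational pseudodiagram and joins the two by a connected sum. ∎

**Lemma 3.5.** *If $x$ is balanced, then $\beta(x)$ is the trivial braid.*

*Proof.* Factors from different stacks commute, so consider one stack. Its blocks do not interleave, so one of them, say $B$, occupies consecutive places among the variables of the stack. The braids $a_i,\tau_i$ and the number $w_i$ are constant on $B$. The factors belonging to $B$ therefore multiply to a conjugate of a power of $\tau_i$, with exponent $2\sum_{x_i\in B}(x_i-e_i)$. This is zero because $x$ and $e$ are both balanced. Remove $B$ and repeat. ∎

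## 4 Which Resolutions Are Knotted?

### 4.1 A false clause

**Lemma 4.1.** *If $x$ is balanced and makes $\Phi$ false, then $K(x)$ is the unknot.*

*Proof.* Let $C_j$ be a false clause. At the site of each of its variables we have $x_i=0$, so $U_i\tau_i^{2x_i}U_i^{-1}$ cancels. After these cancellations, $G_j$ throws no lassos. By Lemma 3.3(b), we can delete it along with the lassos $\mu^{\pm1}$ in gate $j$.

What is left of that gate is either nothing or $\lambda\lambda^{-1}$, which cancels. So $H_j$ throws no lassos, and we delete it along with the lassos around its root. This reduces gate $j+1$ to $\mu\mu^{-1}$, so $H_{j+1}$ can be deleted in the same way, and so on. Deleting $H_M$ removes the closing lasso.

Now work backwards. No lasso goes around the root of $H_{j-1}$, so Lemma 3.3(a) lets us delete it, then $H_{j-2}$, and so on down to $H_1$. After that it lets us delete the remaining $G_k$. We are left with $\beta(x)$ inside the frame, and $\beta(x)$ is trivial by Lemma 3.5. ∎

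### 4.2 All clauses true

To show that a resolution is knotted we use the labels of Fact 1.4. Lassos act on them very simply.

**Lemma 4.2.** *Suppose that the pair $X$ has labels $(g,g^{-1})$, and that the labels of $Y$, read from left to right, have product $y$. A lasso thrown by $X$ around $Y$ replaces $g$ by $ygy^{-1}$ and changes no other label. The inverse lasso replaces $g$ by $y^{-1}gy$.*

*Proof.* At a crossing, the front strand keeps its label. A strand passing behind $X$ is conjugated by $(gg^{-1})^{\pm1}=1$. During the lasso, $X$ passes behind other strands only once, when $Y$ crosses in front of it from left to right. This conjugates both its labels by $y$. The last statement follows by inverting. ∎

**Lemma 4.3.** *If $x$ is balanced and makes $\Phi$ true, then $K(x)$ is knotted.*

*Proof.* Label the ten strands at the bottom of the frame by the elements

$$p,\ p^{-1},\ q,\ q^{-1},\ p,\ p^{-1},\ p,\ p^{-1},\ p,\ p^{-1}$$

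of $F$, and carry the labels upward. When a finger starts on a rail with label $\rho=p^{\pm1}$, give its three strands the labels $(\rho,\rho^{-1},\rho)$. By Lemma 4.2, its labels always have the form

$$(\rho,\ v\rho^{-1}v^{-1},\ v\rho v^{-1}),$$

where $v$ starts at 1 and is multiplied on the left by $y^{\pm1}$ each time the finger throws a lasso. So the labels at its cap are inverse to each other, and the rail continues with label $\rho$. Until the closing lasso, the labels of strands 1–6 are affected only by the core braid.

For a finger $G$, let $v(G)$ be the final value of $v$. Once $G$ has thrown all its lassos, the product of the labels on its root is

$$h(G)=[\rho,v(G)].$$

The root of a finger is only ever lassoed after this point.

*The clause fingers.* Consider a site at which $G_j$ throws lassos, and let $g_k$ be the label of strand $k$ just below $U_i$. If $x_i=0$, the two lassos of $G_j$ have cancelling effects on $v$. Suppose $x_i=1$.

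On stack 0, the braid $\sigma_2^2$ changes $g_3$ to $g_2g_3g_2^{-1}$. So the site multiplies $v$ on the left by

$$g_2g_3^{-1}g_2^{-1}\cdot g_3=[g_2,g_3^{-1}].$$

On stack 1, the braid $\sigma_4^2$ changes $g_4$ to $g_4g_5g_4g_5^{-1}g_4^{-1}$. So the site multiplies $v$ on the left by

$$g_4g_5g_4^{-1}g_5^{-1}g_4^{-1}\cdot g_4=[g_4,g_5].$$

The part of the core braid below $U_i$ is pure, so $g_2,g_3,g_4,g_5$ are conjugate to $p^{-1},q,q^{-1},p$ respectively. Hence both factors are congruent to $[p,q]$ modulo $F_3$.

It follows that $v(G_j)\equiv[p,q]^k$ modulo $F_3$, where $k\ge1$ is the number of true variables in $C_j$. Therefore $h(G_j)\equiv[p,[p,q]]^{\pm k}$ modulo $F_4$. By Fact 1.5, $h(G_j)$ is nontrivial and has depth exactly 3.

*The gates.* We claim that every $h(H_j)$ is nontrivial and has depth at least 4. We have $v(H_1)=h(G_1)$, and for $j>1$,

$$v(H_j)=[h(G_j)^{-1},\,h(H_{j-1})^{-1}].$$

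By induction, the two entries of this commutator are nontrivial and have different depths, so they do not commute. Thus in every case $v(H_j)$ is nontrivial and has depth at least 3. It then does not commute with $\rho$, which has depth 1. So $h(H_j)=[\rho,v(H_j)]$ is a nontrivial element of $F_4$, as claimed.

*The top of the frame.* Let $h=h(H_M)$. By Lemma 3.5, strands 1–6 have their original labels just below the closing lasso. That lasso changes the labels of strands 3 and 4 to $hqh^{-1}$ and $hq^{-1}h^{-1}$. The caps $(6,7)$, $(8,9)$ and $(1,10)$ join inverse labels. The caps $(2,3)$ and $(4,5)$ do so too, provided that we pass to the quotient

$$\Gamma=\langle\,p,q\mid p^{-1}hqh^{-1}\,\rangle.$$

By Fact 1.4, it is enough to show that $\Gamma$ is not cyclic.

Suppose it is. Then it is abelian, so $p=q$ in $\Gamma$. Conversely, the relation $p=q$ implies the defining relation of $\Gamma$. So $p^{-1}hqh^{-1}$ and $p^{-1}q$ have the same normal closure in $F$. By Magnus's theorem they are conjugate up to inversion.

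Write $h=p^kh_0q^l$, where the reduced word $h_0$ does not begin with $p^{\pm1}$ or end with $q^{\pm1}$. Since $h$ is a nontrivial element of $F_2$, the word $h_0$ is not empty. Then $p^{-1}hqh^{-1}$ is conjugate to $p^{-1}h_0qh_0^{-1}$, which is cyclically reduced and has length greater than 2. So it is not conjugate to $(p^{-1}q)^{\pm1}$, a contradiction. ∎

### 4.3 Unbalanced resolutions

We have no complete description of $K(x)$ when $x$ is unbalanced. Fortunately one invariant is enough, and it does not see the fingers at all.

**Lemma 4.4.** *There are signs $\varepsilon_i$, depending only on the stack of $x_i$, such that for every assignment $x$,*

$$c_2(K(x))=\frac12\sum_{i=1}^n\varepsilon_iw_i(2x_i-1).$$

*Proof.* Orient the knot so that the odd-numbered strands of the frame point up and the even-numbered ones point down. Suppose $x_i$ is on stack 0, and smooth the $i$th unresolved crossing. Its two strands point in opposite directions. So one component $J$ of the resulting link consists of the parts of strands 2 and 3 above this crossing, joined by their cap. We add up the contributions to the linking number of $J$ with the other component.

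- A lasso thrown by a finger contributes nothing. The two strands of its tip point in opposite directions and both lie outside $J$.
- The closing lasso contributes nothing. The crossings made by sliding out and back cancel, and the two strands of the root point in opposite directions and both lie outside $J$.
- Powers of $\sigma_2$ give only self-crossings of $J$, and the letters $\sigma_4,\sigma_5$ do not involve $J$.
- Each factor $\sigma_1^2$ above the smoothed crossing contributes $\pm1$, always with the same sign, and its inverse contributes the opposite.

The total exponent of $\sigma_1^2$ above the smoothed crossing is $w_i$, because it is zero in each later site. So the linking number is $\pm w_i$, whatever the other variables are. The same argument works on stack 1, with strands 4 and 5 in place of 2 and 3, and $\sigma_5^2$ in place of $\sigma_1^2$.

By Fact 1.3, changing $x_i$ from 0 to 1 therefore changes $c_2$ by $\varepsilon_iw_i$, where $\varepsilon_i$ depends only on the stack. By Lemma 4.1, $K(e)$ is the unknot. Hence

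$$c_2(K(x))=\sum_i\varepsilon_iw_i(x_i-e_i).$$

Finally, $\varepsilon_iw_i$ is constant on each block and $e$ is balanced, so we may replace every $e_i$ by $\frac12$. ∎

## 5 The Lower Bound

In the knot game on $T$, nothing in the rules obliges Ursula to answer in the same block with the opposite value. Call a move of hers that fails to do so a *deviation*.

**Lemma 5.1.** *Suppose Lear moves first in $T$. If Ursula ever deviates, then Lear can win.*

*Proof.* Let $S$ be the sum of $\varepsilon_iw_i(2x_i-1)$ over the variables set so far. Before the first deviation, $S=0$ whenever it is Lear's turn.

If Ursula answers in a different block, her term and Lear's have different absolute values. If she answers in the same block with the same value, the two terms are equal and nonzero. In both cases $S\ne0$ after her move.

From then on, Lear always takes an unset variable with the largest $w_i$, and gives its term the same sign as $S$. Ursula's next term is no larger in absolute value. So at the end of each round $S$ is still nonzero, with the same sign. At the end of the game, $c_2(K(x))=S/2\ne0$ by Lemma 4.4, and $K(x)$ is knotted. ∎

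*Proof of Theorem 1.2.* Unknot recognition is in NP, by Hass, Lagarias and Pippenger, and a game lasts one move for each unresolved crossing. So a depth-first search finds the winner in polynomial space.

For hardness, take a stacked game and construct $T$. It has an even number of unresolved crossings, and by Lemma 3.4 it has the other required properties.

If Ursula wins the stacked game, she follows her strategy in $T$. The final assignment is balanced and makes $\Phi$ false, so she wins by Lemma 4.1.

If Lear wins the stacked game, he follows his strategy in $T$ for as long as Ursula does not deviate. If she deviates, he wins by Lemma 5.1. Otherwise the final assignment is balanced and makes $\Phi$ true, so he wins by Lemma 4.3.

The two games thus have the same winner, and Theorem 2.5 completes the proof. ∎

**Corollary 5.2.** *There is a family of shadows of width at most 18, each of which has $u^-=0$ and is won by Ursula moving second, such that it is PSPACE-hard to decide whether $u^-(T)=0$ for a position $T$ arising from one of them.*

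*Proof.* Take the shadows underlying the positions constructed above. By property (a) and Johnson's theorem on phony moves, they have $u^-=0$ and Ursula wins them moving second. For the positions $T$ themselves, $u^-(T)=0$ exactly when Ursula wins moving second. ∎

## 6 Additional Thoughts

The difficulty here does not come from recognizing the unknot. Whichever player wins, the strategy given above leads to a resolution covered by Lemma 4.1, Lemma 4.3, or a nonzero value in Lemma 4.4. Each of these cases can be recognized from $x$ in polynomial time.

Nor does it matter that Lear starts. Above the rest of $T$, tie in a summand with one unresolved crossing that decides between a trefoil and an unknot. This does not increase the width beyond 18. If Ursula moves first, she must resolve that crossing at once, and then Lear moves first in $T$. So the problem is also PSPACE-complete at width 18 when the number of unresolved crossings is odd and Ursula starts.

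We do need Ursula to move *last*. By Lemma 4.4, every unresolved crossing of $T$ changes the Casson invariant, so Lear wins $T$ whenever he has the final move. Our construction therefore gives no lower bound for $u^+$.

Finally, we have not determined the least width at which the game becomes hard, and Johnson's question about rational pseudodiagrams, at width 4, remains open. Our diagrams have bounded width but an unbounded number of caps. It would be interesting to know whether the game can be solved in polynomial time when the number of caps is bounded as well.

## Bibliography

- Atserias, A. and S. Oliva. "Bounded-width QBF is PSPACE-complete." *J. Comput. System Sci.* 80 (2014).
- Bodlaender, H. L., B. Burton, F. V. Fomin, and A. Grigoriev. "Knot diagrams of treewidth two." arXiv:1904.03117.
- Burton, B. "The HOMFLY-PT polynomial is fixed-parameter tractable." *Symposium on Computational Geometry* (2018).
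- de Mesmay, A., Y. Rieck, E. Sedgwick, and M. Tancer. "The unbearable hardness of unknotting." arXiv:1810.03502.
- Habiro, K. "Claspers and finite type invariants of links." *Geom. Topol.* 4 (2000).
- Hanaki, R. "Pseudo diagrams of knots, links and spatial graphs." *Osaka J. Math.* 47 (2010).
- Hass, J., J. C. Lagarias, and N. Pippenger. "The computational complexity of knot and link problems." *J. ACM* 46 (1999).
- Henrich, A., N. MacNaughton, S. Narayan, O. Pechenik, R. Silversmith, and J. Townsend. "A Midsummer Knot's Dream." arXiv:1003.4494.
- Johnson, W. *Combinatorial Game Theory, Well-Tempered Scoring Games, and a Knot Game.* Thesis, arXiv:1107.5092. See also arXiv:1107.2635 and arXiv:1112.3610.
- Koenig, D. and A. Tsvietkova. "NP-hard problems naturally arising in knot theory." arXiv:1809.10334.
- Lickorish, W. B. R. *An Introduction to Knot Theory.*
- Magnus, W., A. Karrass, and D. Solitar. *Combinatorial Group Theory.*
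- Makowsky, J. A. and J. P. Mariño. "The parametrized complexity of knot polynomials." *J. Comput. System Sci.* 67 (2003).
- Ohyama, Y. "A new numerical invariant of knots induced from their regular diagrams." *Topology Appl.* 37 (1990).
- Schaefer, T. J. "On the complexity of some two-person perfect-information games." *J. Comput. System Sci.* 16 (1978).
- Stanford, T. "Braid commutators and Vassiliev invariants." *Pacific J. Math.* 174 (1996).
- Stockmeyer, L. J. and A. R. Meyer. "Word problems requiring exponential time." *Symposium on Theory of Computing* (1973).
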